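# The Honest Teaching Dimension of Kernel Ridge Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal teaching sets for regularized kernel learners have been built by letting the teacher invent labels. This paper asks how many examples are needed when every label must be the true value of a regression target. The learner is kernel ridge regression, and error is measured uniformly on the unit ball of $\mathbb R^d$.

For the polynomial kernel of degree $p$ and any continuous target outside the hypothesis space, honesty costs a factor $O(p^2)$ in size and a factor 4 in error. For a Gaussian kernel of any fixed bandwidth, it costs a squared logarithmic factor and an additive term in size, and a constant factor in error. This requires the target to be Lipschitz, with a corner, along some line through the origin. Consequently, every non-affine two-layer ReLU network with normalized neurons and total output weight $L$ can be taught to a Gaussian kernel learner with $\mathrm{poly}(d,L,1/\epsilon)$ correctly labeled examples. These are existence results, and they need a zero or sufficiently small regularization coefficient.

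We also prove two lower bounds, valid for every regularization coefficient. Some members of the Gaussian hypothesis space need $\exp(d^{\Omega(1)})$ honest examples, although polynomially many invented ones suffice. For the Laplacian kernel and bounded Lipschitz targets, random sampling reproduces the accuracy of any honest teacher in mean square with nearly as few examples, when accuracy and Lipschitz bound are fixed.

## 1. Introduction

In machine teaching, a teacher knows both a target and the learning algorithm, and looks for a small training set that leads the algorithm to the target. In the original model of Goldman & Kearns (1995), the teacher chooses the inputs but must label them correctly. Work on optimization-based learners usually drops this requirement. The difference matters in applications: a teacher who selects measurements or curates data can decide what to show, but cannot alter the answers.

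**Related Work.** Liu et al. (2016) determine the teaching dimension (TD) of several linear learners, and Kumar et al. (2021) treat kernel perceptrons. The closest work is Qian et al. (2022). They show that a regularized kernel learner with square loss can be taught any combination of $m$ kernel translates with $m$ examples, whose labels are computed from the desired coefficients. They leave realistic restrictions on the teaching set for future work. Labels are also synthesized in kernel dataset distillation (Nguyen et al., 2021; Maalouf et al., 2023).

Selection of correctly labeled data has been analyzed for mean estimation, linear models and other empirical risk minimizers (Ma et al., 2018; Hanneke et al., 2025). For kernels, target-dependent greedy interpolation has dimension-free rates (Wenzel et al., 2021). These rates scale with the norm of the target in the reproducing kernel Hilbert space (RKHS), and a non-affine ReLU network does not belong to the Gaussian RKHS. Convergence outside the RKHS has been studied for Sobolev kernels as the inputs fill the domain (Narcowich et al., 2006; Ehring et al., 2025). When inputs are chosen independently of the target, dimension arguments give exponential lower bounds for kernel methods (Barron, 1993; Hsu, 2025).

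**Problem & Motivation.** A teacher with free labels controls both the centers and the coefficients of the learner's output. It thereby turns a kernel machine into a two-layer network. An honest teacher controls only the centers, and the coefficients are then fixed by a badly conditioned linear system. So we ask: ***can a teacher who never lies do as well as one who does?***

**Our Contribution.** The answer depends on the kernel and on the target, as Table 1 shows. There, HTD denotes the honest teaching dimension, and $C$ depends only on the bandwidth.

*Table 1.* Main results. Upper bounds on HTD need zero or sufficiently small regularization. Lower bounds hold for all regularization coefficients.

| Kernel | Target | Result |
|---|---|---|
| Polynomial, degree $p$ | continuous, outside the RKHS | $\mathrm{HTD}_{4\epsilon}\le p+1+\binom{p+1}2\mathrm{TD}_\epsilon$ |
| Gaussian | continuous, with an $L$-corner (Definition 1), within $\epsilon$ of $m$ translates with coefficients at most $B$ | $\mathrm{HTD}_{C\epsilon}\le C\big(L/\epsilon+m\log^2(mB/\epsilon)\big)$ |
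| Gaussian | certain members of the RKHS; small fixed $\epsilon$, large $d$ | $\mathrm{TD}_\epsilon\le d^5$, but $\mathrm{HTD}_\epsilon\ge\exp(d^{\Omega(1)})$ |
| Laplacian | bounded by $L$ and $L$-Lipschitz | $\tilde O(L^2\,\mathrm{HTD}_\epsilon/\epsilon^2)$ random examples give mean square error $8\epsilon^2$ |

- Our main result is the second row. If the target has one corner, however slight, an honest teacher can imitate a dishonest one at small cost. Hence a Gaussian kernel learner can be honestly taught non-affine two-layer ReLU networks of polynomial weight with polynomially many examples.
- The corner assumption cannot simply be removed. A target inside the hypothesis space can be exponentially harder to teach honestly than an arbitrarily small perturbation of it.
- Qian et al. (2022) obtain the same bound for Gaussian and Laplacian kernels. Under honest teaching, an explicit network separates the two kernels exponentially.

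The reason a corner helps is elementary. A parabola meets a line at most twice, but it can meet a V four times, however flat the V is. Each crossing between a hypothesis and the target is an honest example consistent with that hypothesis. The extra crossings are just enough to force a rapid, small oscillation on the learner, and this oscillation creates all the other examples we need.

To our knowledge, polynomial bounds for teaching general two-layer networks to a fixed Gaussian kernel learner with true labels were not previously known. Sections 2–4 give the definitions, the framework and the results for each kernel. Proofs are in the appendices.

## 2. Preliminaries

**Basic Definitions.** The input space is $\mathbb R^d$ with $d\ge2$, and $\mathbb B$ is its closed unit ball. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb B$, or on $[-1,1]$ for a univariate function. A *ridge polynomial* is a function $q(w\cdot x)$, where $q$ is a univariate polynomial and $|w|=1$.

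**Kernels.** We consider the polynomial, Gaussian and Laplacian kernels
$$k(x,z)=(1+x\cdot z)^p,\qquad e^{-|x-z|^2/2\sigma^2},\qquad e^{-|x-z|/\sigma}.$$
The RKHS is denoted by $H$. The letter $C$ denotes a constant that depends only on $\sigma$ and may change from line to line. It is absolute for the polynomial kernel.

**The Learner.** For a multiset $D=\{(x_i,y_i)\}_{i=1}^m$ and $\lambda>0$, let
$$\mathcal A_\lambda(D)=\arg\min_{\theta\in H}\ \sum_{i=1}^m(\theta(x_i)-y_i)^2+\lambda\|\theta\|_H^2 .$$
Its limit in $H$ as $\lambda\downarrow0$ is the least squares solution of minimum norm, denoted by $\mathcal A_0(D)$.

**Honest Teaching.** Let $f:\mathbb R^d\to\mathbb R$ be the target. We call $D$ *honest* if $y_i=f(x_i)$ for all $i$. Let $\mathrm{TD}_\epsilon(f)$ be the least size of a set $D$ with $\|\mathcal A_\lambda(D)-f\|_\infty\le\epsilon$ for some $\lambda\ge0$. Let $\mathrm{HTD}_\epsilon(f)$ be the same minimum over honest sets.

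Our lower bounds therefore hold for every $\lambda$. Each honest set that we construct works for $\lambda=0$ and for all sufficiently small $\lambda>0$. We measure prediction error, and not the regularized excess risk of Qian et al. (2022), because $f$ need not lie in $H$.

The quantity $\mathrm{TD}_\epsilon(f)$ equals the least number of translates $k(z_j,\cdot)$ whose span comes within $\epsilon$ of $f$. As in Qian et al. (2022), one inequality is the representer theorem. For the other, the labels $(\mathbf K+\lambda I)\alpha$ produce the coefficients $\alpha$, where $\mathbf K$ is the Gram matrix.

## 3. A Framework Based on Agreement Sets

The framework has two parts, which give upper and lower bounds respectively. Both rest on standard RKHS facts. For a finite set $Z$, let $D_Z$ be the honest set with inputs $Z$, and let $S_Z=\mathrm{span}\{k(z,\cdot):z\in Z\}$.

### 3.1. Teaching on an Agreement Set

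**Lemma 1** (Agreement)**.** *If $g\in H$ and $g=f$ on $Z$, then*
$$\|\mathcal A_0(D_Z)-g\|_H=\mathrm{dist}(g,S_Z)=\sup\{\langle g,h\rangle_H:\ \|h\|_H\le1,\ h|_Z=0\}.$$

An honest teacher thus needs a hypothesis $g$ that is close to $f$ and is nearly spanned by translates centered in $\{f=g\}$. A given approximant need not have this property. We correct it by one function of a single coordinate $u\cdot x$, so that $f-g$ alternates in sign along lines parallel to $u$. In every plane containing the direction $u$, the agreement set then contains a grid. Each grid accounts for one term of the approximant.

### 3.2. What True Labels Cannot Do

**Lemma 2** (Norm Constraint)**.** *Let $D$ be honest, and let $g\in H$ agree with $f$ on its inputs. For every $\lambda\ge0$, the output $\theta=\mathcal A_\lambda(D)$ satisfies $\|\theta\|_H^2\le\langle\theta,g\rangle_H$. In particular, $\|\theta\|_H\le\|g\|_H$.*

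Both lower bounds use this lemma to show that few honest examples cannot produce the large norm that accuracy requires. The two lemmas are proved in Appendix A.

## 4. Theoretical Case Study

### 4.1. Polynomial Kernel

**Theorem 1** (HTD under Polynomial Kernel)**.** *Let $k$ have degree $p\ge1$, and let $\epsilon>0$. Let $f$ be continuous on $\mathbb B$ and not equal there to a polynomial of degree at most $p$. If $f$ is within $\epsilon$ of a sum of $m$ ridge polynomials of degree at most $p$, then*
$$\mathrm{HTD}_{4\epsilon}(f)\le p+1+\binom{p+1}{2}m ,$$
*with all inputs in $\mathbb B$. In particular, one may take $m=\mathrm{TD}_\epsilon(f)$.*

The overhead does not depend on $d$. The proof is in Appendix A.

### 4.2. Gaussian Kernel

Put $\gamma=1/\sigma^2$ and $a(x)=e^{-\gamma|x|^2/2}$.

**Definition 1** (Corner)**.** Let $L\ge1$. The target $f$ has an *$L$-corner* if there are a unit vector $u$ and $t_0\in(-1,1)$ with the following properties, where $\rho=1+|t_0|$. On $[t_0-\rho,t_0+\rho]$, the function $t\mapsto f(tu)$ is bounded by $L$ and is $L$-Lipschitz. Its two one-sided derivatives at $t_0$ exist and differ.

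**Theorem 2** (HTD under Gaussian Kernel)**.** *Let $f$ be continuous and have an $L$-corner. Let $0<\epsilon\le1$ and $m,p,B\ge1$. Suppose that*
$$\Big\|f(x)-a(x)\sum_{j=1}^m q_j(w_j\cdot x)\Big\|_\infty\le\epsilon,\qquad |w_j|=1,\quad \deg q_j\le p,\quad\|q_j\|_\infty\le B .$$
*Then*
$$\mathrm{HTD}_{C\epsilon}(f)\le C\Big(\frac L\epsilon+m\Big(p+\log\frac{mB}{\epsilon}\Big)^2\Big),$$
*with all inputs of norm at most 3.*

**Corollary 1** (Imitating a Dishonest Teacher)**.** *Let $f$ be continuous with an $L$-corner, and let $0<\epsilon\le1/2$ and $m,B\ge1$. Suppose that $\|f-\sum_{j\le m}\alpha_jk(z_j,\cdot)\|_\infty\le\epsilon$, with $|\alpha_j|\le B$ and arbitrary $z_j\in\mathbb R^d$. Then*
$$\mathrm{HTD}_{C\epsilon}(f)\le C\big(L/\epsilon+m\log^2(mB/\epsilon)\big).$$

**Remark 1.** Neither bound depends on $d$ or on the size of the jump in the derivative.

**Remark 2.** The difficulty in the proof (Appendix B) is a circularity. The oscillation that creates the agreement points must itself be spanned by translates centered at those points. A combination of $n$ collinear Gaussians has at most $n-1$ sign changes, which is one too few. The corner supplies the missing crossing, and a fixed point argument makes the centers coincide with the crossings.

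Without a corner, the conclusion can fail badly.

**Theorem 3** (Exponential Price of Honesty)**.** *Let $\epsilon_0=e^{-\gamma/2}/20$, and fix $\epsilon\in(0,\epsilon_0]$. For every sufficiently large $d$, there is $f\in H$ with $\|f\|_\infty\le1$ such that*
$$\mathrm{TD}_\epsilon(f)\le d^5,\qquad \mathrm{HTD}_{\epsilon_0}(f)\ge\exp\big(d^{\sqrt\epsilon/16}\big).$$
*Moreover, $\mathrm{HTD}_{C\epsilon}(f+\eta|x_1|)\le d^7$ for every $\eta\in(0,\epsilon]$, where $x_1$ is the first coordinate.*

Since $\epsilon_0/\epsilon$ can be any large constant, a constant loss in accuracy does not close the gap. The proof is in Appendix C.

### 4.3. Exponential and Laplacian Kernels

The exponential kernel of Qian et al. (2022) is the Laplacian kernel with a rescaled bandwidth, so one statement covers both.

**Theorem 4** (Honest Teaching versus Random Sampling)**.** *Let $k$ be Laplacian, and let $f$ be bounded by $L$ and $L$-Lipschitz on $\mathbb R^d$.*

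1. *Every honest $D$ of size $m\ge1$ and every $\lambda\ge0$ satisfy $\|\mathcal A_\lambda(D)\|_H^2\le CL^2m\log^2(2m)$.*
2. *Suppose that $\mathrm{HTD}_\epsilon(f)\le m$, and let $\mathcal P$ be any distribution on $\mathbb B$. If $D$ is honest and has $n\ge CL^2m\log^2(2m)/\epsilon^2$ inputs drawn independently from $\mathcal P$, then $\mathbb E\|\mathcal A_1(D)-f\|^2_{L^2(\mathcal P)}\le8\epsilon^2$.*

No separation between the inputs is assumed. The proof is in Appendix D.

### 4.4. Teaching Two-Layer Networks

Consider networks of any finite width,
$$f(x)=c_0+\sum_{j\ge1}c_j(w_j\cdot x-b_j)_+,\qquad|w_j|=1,\quad|b_j|\le1,\quad\sum_{j\ge0}|c_j|\le L. \tag{1}$$

**Corollary 2** (HTD of Networks)**.** *Let $L\ge1$ and $0<\epsilon<1$. Let $f$ have the form (1) and not be affine on $\mathbb B$.*

1. *For a polynomial kernel of degree $p\ge CL/\epsilon$, we have $\mathrm{HTD}_\epsilon(f)\le Cp^2L^2/\epsilon^2$.*
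2. *For the Gaussian kernel, $\mathrm{HTD}_\epsilon(f)\le(dL/\epsilon)^C$.*

*For the Laplacian kernel and every even $d$, some such network with $L=d^2$ has $\mathrm{HTD}_{1/2}(f)\ge2^d/(Cd^5)$.*

The last network computes a parity on the cube $\{\pm d^{-1/2}\}^d$. An honest teacher of the Laplacian learner needs as many examples as the whole truth table, up to a polynomial factor, even with inputs anywhere in $\mathbb R^d$. The proof is in Appendix E.

## 5. Discussion and Conclusion

For polynomial kernels with targets outside the hypothesis space, and for Gaussian kernels with targets that have a corner, choosing inputs is almost as powerful as choosing inputs and labels. It is exponentially weaker for some targets inside the Gaussian RKHS. For the Laplacian kernel and bounded Lipschitz targets, it gains little over random sampling in mean square error.

The positive results concern the number of examples. We give no efficient algorithm and no bound on the precision of the inputs. Very small regularization is unavoidable in general. Indeed, labels in $[-1,1]$ give $\|\mathcal A_\lambda(D)\|_H^2\le m/\lambda$. Inequality (7) below also holds for the Gaussian kernel, so teaching the parity network forces $\lambda\le4m/\binom d{d/2}$.

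We do not know which targets without a corner can be taught cheaply to a Gaussian learner. The case of binary labels with the hinge loss is also open.

## References

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

DeVore, R. A. and Lorentz, G. G. *Constructive Approximation*. Springer, 1993.

Ehring, T., Vogel, M.-P., and Haasdonk, B. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.

Goldman, S. A. and Kearns, M. J. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1), 1995.

Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. Data selection for ERMs. arXiv:2504.14572, 2025.

Hsu, D. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

Kothari, P. K. and Livni, R. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782, 2019.

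Kumar, A., Zhang, H., Singla, A., and Chen, Y. The teaching dimension of kernel perceptron. In *AISTATS*, 2021.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liu, J., Zhu, X., and Ohannessian, H. The teaching dimension of linear learners. In *ICML*, 2016.

Ma, Y., Nowak, R., Rigollet, P., Zhang, X., and Zhu, X. Teacher improves learning by selecting a training subset. In *AISTATS*, 2018.

Maalouf, A., Tukan, M., Loo, N., Hasani, R., Lechner, M., and Rus, D. On the size and approximation error of distilled sets. arXiv:2305.14113, 2023.

Miranda, C. Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, 3, 1940.

Narcowich, F. J., Ward, J. D., and Wendland, H. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constructive Approximation*, 24, 2006.

Nguyen, T., Chen, Z., and Lee, J. Dataset meta-learning from kernel ridge-regression. In *ICLR*, 2021.

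O'Reilly, E. and Tran, N. M. Stochastic geometry to generalize the Mondrian process. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.

Qian, H., Liu, X.-H., Su, C.-X., Zhou, A., and Yu, Y. The teaching dimension of regularized kernel learners. In *ICML*, 2022.

Radon, J. Zur mechanischen Kubatur. *Monatshefte für Mathematik*, 52, 1948.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

Wenzel, T., Santin, G., and Haasdonk, B. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411, 2021.

Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6), 2003.

## A. Proofs in Sections 3 and 4.1

Throughout the appendices, $T_j$ is the Chebyshev polynomial of degree $j$. The classical theorems of Chebyshev, Jackson, Markov and Bernstein can be found in DeVore & Lorentz (1993).

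### A.1. Proofs of Lemmas 1 and 2

The functions vanishing on $Z$ form $S_Z^\perp$. The interpolants of $D_Z$ therefore form $g+S_Z^\perp$, and the one of least norm is the orthogonal projection of $g$ onto $S_Z$. This proves Lemma 1.

For $\lambda>0$, optimality gives $\lambda\theta=\sum_i(g-\theta)(x_i)\,k(x_i,\cdot)$. Hence $\lambda\langle\theta,g-\theta\rangle_H=\sum_i(g-\theta)(x_i)^2\ge0$. Letting $\lambda\downarrow0$ covers $\lambda=0$. This proves Lemma 2. □

### A.2. Proof of Theorem 1

*Step 1: choosing a chord.* There are chords of $\mathbb B$ arbitrarily close to the origin on which $f$ is not a polynomial of degree at most $p$. Suppose otherwise. On a small cube about the origin, $f$ then has degree at most $p$ in each variable separately, so it equals a polynomial $f_0$ by Lagrange interpolation. Since $f_0$ has degree at most $p$ on each line through the origin, its total degree is at most $p$. On each diameter, $f$ and $f_0$ are polynomials that agree near the origin. So $f=f_0$ on $\mathbb B$, a contradiction.

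Write such a chord as $I=(x_0+\mathbb Ru)\cap\mathbb B$, with $|u|=1$ and $x_0\perp u$. For $q(t)=\sum_{i\le p}c_it^i$ and a unit vector $w$, put
$$R[q,w](x)=\sum_{i\le p}c_i(w\cdot x)^i(1+x_0\cdot x)^{p-i}.$$
Expanding $k(x_0+tw,x)$ in powers of $t$ shows that $R[q,w]$ is spanned by translates centered on the line $x_0+\mathbb Rw$.

As $x_0\to0$, we have $\|R[q,w]-q(w\cdot x)\|_\infty=o(1)\|q\|_\infty$, uniformly in $q$ and $w$. Also, the range of $u\cdot x$ on $I$ tends to $[-1,1]$. Let $\sum_jq_j(w_j\cdot x)$ be the given approximant, and let $g_1=\sum_jR[q_j,w_j]$. We can choose $I$ so close to the origin that
$$\|f-g_1\|_\infty\le1.1\epsilon,\qquad\|R[q,u]\|_\infty\le1.1\max_I|R[q,u]|\quad\text{for all }q .$$

*Step 2: creating sign changes.* By the second inequality, the map $q\mapsto R[q,u]|_I$ is injective. It is therefore onto the polynomials of degree at most $p$ on $I$. Let $g_2=R[q,u]$ be the best uniform approximation to $f-g_1$ on $I$. Then $\max_I|g_2|\le2.2\epsilon$, so $g=g_1+g_2$ satisfies $\|f-g\|_\infty\le3.52\epsilon$.

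The residual $f-g$ is not zero on $I$. By the equioscillation theorem, it has strictly alternating signs at $p+2$ points of $I$. By continuity, we may move these points into the open ball. Thus $I$, and every sufficiently close parallel chord, contains $p+1$ zeros of $f-g$.

*Step 3: choosing the examples.* Put $p+1$ zeros on $I$ into $Z$. For each $w_j\ne\pm u$, take $p$ further nearby parallel chords in the plane $x_0+\mathrm{span}(u,w_j)$, and add $p,p-1,\dots,1$ zeros from them. This is the configuration of Radon (1948), and $Z$ has at most the stated size.

A polynomial of degree at most $p$ that vanishes on $Z$ vanishes on the line containing $I$. Dividing out the equation of one line at a time shows that it vanishes on each of the planes. So $S_Z$ contains every translate centered on that line or in those planes. Hence $g\in S_Z$, and Lemma 1 gives $\mathcal A_0(D_Z)=g$.

Finally, each translate $(1+z\cdot x)^p$ is a ridge polynomial, which gives the last assertion. □

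## B. Proofs of Theorem 2 and Corollary 1

Since $k(x,z)=a(x)a(z)e^{\gamma x\cdot z}$, the map $G\mapsto aG$ is an isometry from the RKHS $\mathcal F$ of $e^{\gamma x\cdot z}$ onto $H$. We work in $\mathcal F$, where $S_Z$ becomes the span of the functions $e^{\gamma z\cdot x}$, $z\in Z$. If $G(x)=\sum_i\langle\Theta_i,x^{\otimes i}\rangle$ with symmetric tensors $\Theta_i$, then
$$\|G\|_{\mathcal F}^2=\sum_i i!\,\gamma^{-i}\|\Theta_i\|^2,\qquad|G(z)|\le\|G\|_{\mathcal F}\,e^{\gamma|z|^2/2}\quad(z\in\mathbb C^d). \tag{2}$$
Here $\|\Theta_i\|$ is the Frobenius norm.

### B.1. Grids Nearly Span Ridge Polynomials

**Lemma 3.** *Let $K\ge1$ be an integer, let $\deg q\le K/3$ and $\|q\|_\infty\le B$, and let $u,v$ be orthonormal. Assume one of the following.*

- *(a) $w=u$, and $Z$ contains $K$ distinct points $tu$ with $|t|\le3$.*
- *(b) $w$ is a unit vector in $\mathrm{span}(u,v)$. For each $i=0,\dots,K-1$, the set $Z$ contains $K$ distinct points $tu+\frac i{2K}v$ with $|t|\le3$.*

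*Then $\mathrm{dist}(q(w\cdot x),S_Z)\le B(CK^{-1/6})^K$.*

*Proof.* Let $h$ vanish on $Z$ with $\|h\|_{\mathcal F}\le1$, and write $h(t,y)=h(tu+yv)$. Apply (2) and Cauchy's estimate on circles of radius $\sqrt K$. For complex $|t|,|y|\le3$, this gives
$$\frac{|\partial_t^Kh|}{K!},\ \frac{|\partial_y^Kh|}{K!}\le(C/\sqrt K)^K .$$
By the Hermite–Genocchi formula, Lagrange interpolation in either variable at $K$ nodes of $[-3,3]$ has error at most $(C/\sqrt K)^K$ on the complex unit disc.

Thus $|h(t,y)|\le(C/\sqrt K)^K$ for $|t|\le1$ on each line that carries $K$ zeros. In case (b), we next interpolate in $y$ at the nodes $i/2K$. On the unit disc, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^{K-1}\frac{(4K)^{K-1}}{i!\,(K-1-i)!}\le(8e)^K .$$

In both cases, $|h(\zeta w)|\le(C/\sqrt K)^K$ for $|\zeta|\le1$. The Taylor coefficients $h_i$ of $\zeta\mapsto h(\zeta w)$ obey the same bound. By (2), $\langle(w\cdot x)^i,h\rangle_{\mathcal F}=i!\,\gamma^{-i}h_i$.

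Bernstein's growth inequality gives $|q|\le B(1+\sqrt2)^{K/3}$ on the unit circle, and this also bounds each coefficient of $q$. Sum over $i\le K/3$, use $i!\le K^{K/3}$, and take the supremum over $h$. □

### B.2. Balanced Exponential Sums Are Nearly Polynomials

Fix $0<\beta\le4\gamma$, and let
$$\mathcal T_n=\Big\{t\in[-1,1]^n:\ \Big|\sum_it_i\Big|\le1\Big\}.$$
For $t\in\mathcal T_n$, let $V_t$ be the $n$-dimensional solution space of $\prod_i(\frac{d}{ds}-\beta t_i)v=0$. If the $t_i$ are distinct, it is spanned by the functions $e^{\beta t_is}$.

For a Chebyshev series $v=\sum_i\hat v_iT_i$, put $\|v\|_A=\sum_i|\hat v_i|$. This norm is submultiplicative and dominates $\|v\|_\infty$.

**Lemma 4.** *Let $n\ge C$, and let $Q$ be a polynomial of degree less than $n$. There are $v_t\in V_t$, depending continuously on $t\in\mathcal T_n$ in $C^2[-1,1]$, such that*
$$\|v_t-Q\|_\infty\le\frac Cn\|Q\|_A,\qquad|v_t'(0)-Q'(0)|\le C\|Q\|_A .$$

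*Proof.* Write $\prod_i(1-\beta t_iz)=\sum_jc_jz^j$. Then $|c_1|\le\beta$. Since $|1+\zeta|\le e^{\mathrm{Re}\,\zeta+|\zeta|^2/2}$, the product has modulus at most $e^{\beta|z|+n\beta^2|z|^2/2}$. Cauchy's estimate on $|z|=n^{-1/2}$ gives $|c_j|\le Cn^{j/2}$.

Let $v\in V_t$, and let $v^{[j]}$ be a $j$-fold antiderivative of $v$. The differential equation says that $v+\sum_{j=1}^nc_jv^{[j]}$ is a polynomial of degree less than $n$.

If $W'=w$, then $i\hat W_i=(\hat w_{i-1}-\hat w_{i+1})/2$ for $i\ge2$, and $\hat W_1=\hat w_0-\hat w_2/2$. Hence $\sum_{i\ge N}i|\hat W_i|\le\sum_{i\ge N-1}|\hat w_i|$ for every $N\ge1$. Applying this $j\le n$ times gives
$$\sum_{i\ge n}i\,\big|\widehat{v^{[j]}}_i\big|\le n\,\frac{(n-j)!}{n!}\|v\|_A\le n(e/n)^j\|v\|_A .$$
For $n\ge30$, it follows that
$$\sum_{i\ge n}i|\hat v_i|\le\Big(e\beta+Cn\sum_{j\ge2}(e/\sqrt n)^j\Big)\|v\|_A\le C\|v\|_A. \tag{3}$$

Let $\mathsf Sv=\sum_{i<n}\hat v_iT_i$. For large $n$, (3) gives $\|v\|_A\le2\|\mathsf Sv\|_A$ on $V_t$. So $\mathsf S$ is a bijection from $V_t$ onto the polynomials of degree less than $n$.

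Define $v_t$ by $\mathsf Sv_t=Q$. Both estimates follow from (3), because $|T_i|\le1$ and $|T_i'(0)|\le i$. For continuity, use the basis of $V_t$ with standard initial data at $0$. This basis is continuous in $t$, and so is the invertible matrix of $\mathsf S$ in it. □

### B.3. Using the Corner

Let $l$ be odd, let $n=2l+2$, and put $s_j=\sin(j\pi/2l)$ for $|j|\le l$.

**Lemma 5.** *Let $|\kappa|\le2\gamma$, $0<\beta\le4\gamma$ and $0<\eta\le M$. Let $\varphi:[-1,1]\to\mathbb R$ be bounded by $M$ and $M$-Lipschitz, with distinct one-sided derivatives at $0$. If $n\ge CM/\eta$, there are distinct $t_1,\dots,t_n\in[-1,1]$ and a function*
$$\Psi(s)=\psi(s)+\sum_{i=1}^n\alpha_ie^{(\kappa+\beta t_i)s},$$
*where $\psi$ is a polynomial with $\deg\psi\le n/3$ and $\|\psi\|_\infty\le2M$, such that:*

1. *$\Psi(t_i)=\varphi(t_i)$ for every $i$;*
2. *$\|\Psi-\varphi\|_\infty\le C\eta$;*
3. *for one $\varsigma\in\{\pm1\}$ and all $0<|j|\le l$, we have $\varsigma(-1)^j(\Psi-\varphi)(s_j)\ge3\eta$.*

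*Proof.* Replacing $\varphi$ by $-\varphi$ if necessary, assume that $c=(\varphi'_+(0)-\varphi'_-(0))/2>0$.

*Step 1: an oscillation that touches zero at the corner.* Let
$$Q(s)=T_{2l}(s)+\Big(\frac{T_l(s)}{ls}\Big)^2 .$$
This is an even polynomial of degree $n-2$, and $Q(0)=Q'(0)=0$. Since $T_l(s)/s=2T_{l-1}-2T_{l-3}+\dots\pm1$, we have $\|Q\|_A\le2$. Moreover, $T_{2l}(s_j)=(-1)^{j+1}$, and $T_l(s_j)=0$ for even $j$. Therefore $(-1)^{j+1}Q(s_j)\ge1$ for $j\neq0$.

Take $v_t$ from Lemma 4, and set $E_t(s)=5e^{2\gamma}\eta\,e^{\kappa s}v_t(s)$. For large $n$ and all $t\in\mathcal T_n$,
$$\|E_t\|_\infty\le C\eta,\qquad|E_t(0)|\le C\eta/n,\qquad|E_t'(0)|\le C\eta,$$
and $(-1)^{j+1}E_t(s_j)\ge4\eta$ for $j\ne0$.

*Step 2: matching value and slope.* Convolve $\varphi(\cos\vartheta)$ with a Jackson kernel. This gives a polynomial $\psi_0$ of degree at most $n/3$ with $\|\varphi-\psi_0\|_\infty\le CM/n$. Convolution does not increase the Lipschitz constant in $\vartheta$, so $|\psi_0'(0)|\le M$.

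Choose an odd $r\in[n/4,n/3]$, so that $T_r(0)=0$ and $|T_r'(0)|=r$. Define
$$W_t=\psi_0+\mu_t+\nu_tT_r+E_t ,$$
with scalars $\mu_t,\nu_t$ determined by
$$W_t(0)=\varphi(0),\qquad W_t'(0)=\tfrac12\big(\varphi'_+(0)+\varphi'_-(0)\big).$$
These scalars are continuous in $t$, and $|\mu_t|,|\nu_t|\le CM/n$. Hence $\|W_t-E_t-\varphi\|_\infty\le CM/n\le\eta/2$.

*Step 3: two extra crossings.* Since $\mathcal T_n$ is compact, $W_t''$ is bounded uniformly in $t$. Therefore
$$\varphi(s)-W_t(s)=c|s|+o(|s|)\qquad(s\to0),$$
uniformly in $t$. Fix $\delta\in(0,s_1)$ such that $c\delta\le\eta$ and $(\varphi-W_t)(\pm\delta)>c\delta/2$ for all $t$.

Put $\Psi_t=W_t+c\delta/2$. Its polynomial part $\Psi_t-E_t$ has degree at most $n/3$ and is within $\eta$ of $\varphi$. So the bound on $\psi$ and properties 2 and 3 hold for every $t$, with $\varsigma=-1$.

The difference $\Psi_t-\varphi$ is positive at $0$ and at $s_{\pm1}$, and negative at $\pm\delta$. It thus has strictly alternating signs, independent of $t$, at the $n+1$ points
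$$s_{-l}<\dots<s_{-1}<-\delta<0<\delta<s_1<\dots<s_l .$$
Call these points $e_0<\dots<e_n$.

*Step 4: making centers and crossings coincide.* We have $\sum_ie_i=0$, $e_0=-1$ and $e_n=1$. So the box $\prod_{i=1}^n[e_{i-1},e_i]$ lies in $\mathcal T_n$. On this box, consider the continuous map
$$t\longmapsto\big((\Psi_t-\varphi)(t_i)\big)_{i=1}^n .$$
Its $i$-th coordinate has opposite strict signs on the faces $t_i=e_{i-1}$ and $t_i=e_i$. The Poincaré–Miranda theorem (Miranda, 1940) states that such a map has a zero. The zero lies in the interior of the box, so its coordinates are distinct. For this $t$, the function $\Psi=\Psi_t$ has the required form and satisfies property 1. □

### B.4. Proof of Theorem 2

Let $F=f/a$, $G_0(x)=\sum_jq_j(w_j\cdot x)$ and $\eta=e^{\gamma/2}\epsilon$. Then $\|F-G_0\|_\infty\le\eta$. Take
$$K=\lceil C(p+\log(mB/\epsilon))\rceil .$$
Then take the least $n=2l+2$, with $l$ odd, such that $n\ge C(L/\epsilon+K)$. Both constants are chosen sufficiently large.

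*The hypothesis.* With $u,t_0,\rho$ as in Definition 1, apply Lemma 5 to
$$\varphi(s)=F((t_0+\rho s)u),\qquad M=CL,\qquad\kappa=\gamma\rho t_0,\qquad\beta=\gamma\rho^2 .$$
The corner survives because $1/a$ is smooth and positive.

Write $\bar x=(u\cdot x)u$ and $s(x)=(u\cdot x-t_0)/\rho$. For $x\in\mathbb B$, we have $\bar x\in\mathbb B$ and $|s(x)|\le1$. Define $G\in\mathcal F$ by
$$G(x)=G_0(x)-G_0(\bar x)+\Psi(s(x)).$$
On $\mathbb B$,
$$(G-F)(x)=(G_0-F)(x)-(G_0-F)(\bar x)+(\Psi-\varphi)(s(x)). \tag{4}$$
The first two terms together are at most $2\eta$ in absolute value. Hence $\|G-F\|_\infty\le C\eta$. Moreover, for $j\ne0$, the function $G-F$ has sign $\varsigma(-1)^j$ on the whole slice $\{x\in\mathbb B:s(x)=s_j\}$.

*The examples.* First put the $n$ points $z_i=(t_0+\rho t_i)u$ into $Z$. They have norm at most 3, and $G(z_i)=\Psi(t_i)=F(z_i)$.

The condition $|u\cdot x|\le1/2$ corresponds to an interval of values of $s$ of length at least $1/2$. Consecutive $s_j$ differ by at most $\pi/2l$. Since $n\ge CK$, this interval contains $K+1$ consecutive $s_j$ with nonzero indices.

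For each $j\le m$, choose a unit vector $v_j\perp u$ with $w_j\in\mathrm{span}(u,v_j)$. Each of the segments
$$\Big\{tu+\tfrac i{2K}v_j:\ |t|\le\tfrac12\Big\},\qquad i=0,\dots,K-1,$$
lies in $\mathbb B$ and crosses $K+1$ slices of alternating sign. It therefore contains $K$ zeros of $G-F$, which we add to $Z$. Now $G=F$ on $Z$, and $|Z|\le n+mK^2$.

*The learner's output.* We bound $\mathrm{dist}(G,S_Z)$ term by term.

- The function $e^{(\kappa+\beta t_i)s(x)}$ is a constant multiple of $e^{\gamma z_i\cdot x}$. So the exponential part of $G$ lies exactly in $S_Z$.
- By Lemma 3(b), $\mathrm{dist}(G_0,S_Z)\le mB\,2^{-K}\le\epsilon$.
- The remaining part $\psi(s(x))-G_0(\bar x)$ is a polynomial in $u\cdot x$ of degree at most $n/3$, bounded by $2M+mB$. By Lemma 3(a) with $n$ in place of $K$, its distance to $S_Z$ is at most $(2M+mB)2^{-n}\le\epsilon$.

Lemma 1 gives $\|\mathcal A_0(D_Z)-aG\|_H\le2\epsilon$. Since $k(x,x)=1$ and $a\le1$, we obtain $\|\mathcal A_0(D_Z)-f\|_\infty\le2\epsilon+C\eta\le C\epsilon$. After enlarging $C$, the same holds for all sufficiently small $\lambda>0$. □

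### B.5. Proof of Corollary 1

Write $z=|z|w$ with $|w|=1$. Then $k(z,x)=a(x)\sum_ic_i(w\cdot x)^i$, where $c_i=a(z)(\gamma|z|)^i/i!$. Since $e^{-y}y^i/i!\le1$ for $y\ge0$, we have $c_i^2\le\gamma^i/i!$ for every $z$.

Truncating all $m$ series at degree $p=\lceil C\log(mB/\epsilon)\rceil$ therefore costs at most $\epsilon$ in total. It leaves ridge polynomials bounded by $CB$. Apply Theorem 2 with accuracy $2\epsilon$. □

## C. Proof of Theorem 3

### C.1. Sampling Ridge Functions

The next lemma is the usual sampling argument of Maurey and Barron (Barron, 1993). We apply it to random Fourier features (Rahimi & Recht, 2007).

**Lemma 6.** *Let $F(x)=M\,\mathbb E[\xi\chi(\omega\cdot x+b)]$ for a random triple $(\xi,\omega,b)$. Assume that $\chi$ is 1-Lipschitz, $|\xi|\le1$, $|\chi(b)|\le1$, $\mathbb E|\omega|^2\le\Omega^2$ and $M,\Omega\ge1$.*

1. *The empirical average over $m$ independent draws has expected uniform error at most $6M\Omega/\sqrt m$ on $\mathbb B$.*
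2. *If $\chi=\cos$ and $0<\eta<1$, then $F$ is within $\eta$ of a sum of at most $C(M\Omega/\eta)^2$ ridge polynomials. Each has degree at most $CM\Omega^2/\eta$ and is bounded by $2M$.*

*Proof.* Symmetrize with independent signs $\varepsilon_j$, and split off the values at $x=0$. The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) removes 1-Lipschitz maps vanishing at zero from a Rademacher average, at the cost of a factor 2. So the expected error is at most
$$\frac{2M}m\Big(\sqrt m+2\,\mathbb E\Big|\sum_j\varepsilon_j\omega_j\Big|\Big)\le\frac{6M\Omega}{\sqrt m}.$$

For part 2, take $m=\lceil(24M\Omega/\eta)^2\rceil$. With probability at least $1/2$, the error is at most $\eta/2$. With probability at least $3/4$, we have $\max_j|\omega_j|\le2\Omega\sqrt m$. Fix a sample with both properties. Replace each cosine by a Taylor polynomial of degree $O(|\omega_j|+\log(2M/\eta))$ and error at most $\eta/2M$. □

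### C.2. The Target and the Upper Bounds

Let $r=\lceil d^{\sqrt\epsilon/16}\rceil$ and $N=\lceil r/\sqrt\epsilon\rceil$. Let $W$ be the difference of two independent Poisson variables of mean $r^2/4$. Its characteristic function gives $\mathbb E\,T_{|W|}(1-2s)=e^{-r^2s}$ for $s\in[0,1]$. Define
$$U(s)=\mathbb E\big[T_{|W|}(1-2s)\,\mathbb I(|W|\le N)\big],\qquad f(x)=a(x)\,U(|x|^2).$$

The polynomial $U$ has degree at most $N$, so $f\in H$. The absolute values of its coefficients sum to at most $T_N(3)\le6^N$. On $[0,1]$, we have $|U|\le1$ and
$$|U(s)-e^{-r^2s}|\le\Pr(|W|>N)\le\frac{r^2}{2N^2}\le\frac\epsilon2 .$$

Now $e^{-r^2|x|^2}=\mathbb E\cos(\omega\cdot x)$ for $\omega\sim\mathcal N(0,2r^2I)$, and $\mathbb E|\omega|^2\le2d^2$ for large $d$. By Lemma 6, $U(|x|^2)$ is within $3\epsilon/4$ of a sum of $O(d^2/\epsilon^2)$ ridge polynomials. They have degree at most $p=O(d^2/\epsilon)$ and are bounded by 2.

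Since $q((e^{\delta t}-1)/\delta)\to q(t)$ as $\delta\to0$, each function $a(x)q(w\cdot x)$ is a uniform limit of combinations of $p+1$ translates. Hence $\mathrm{TD}_\epsilon(f)=O(d^4/\epsilon^3)$, which is at most $d^5$ for large $d$.

By Markov's inequality for polynomials, $f+\eta|x_1|$ has a $CN^2$-corner at the origin. It is within $2\epsilon$ of $a$ times the same ridge sum. Theorem 2 gives $\mathrm{HTD}_{C\epsilon}(f+\eta|x_1|)\le Cd^6/\epsilon^4$, which is at most $d^7$ for large $d$.

### C.3. The Lower Bound

Suppose that $m$ honest examples give an output $aG$ with $\|aG-f\|_\infty\le\epsilon_0$. Write $G(x)=\sum_{i\le m}\alpha_ie^{\gamma z_i\cdot x}$. Its tensor of order $2j$ is
$$\Theta_{2j}=\frac{\gamma^{2j}}{(2j)!}\sum_i\alpha_iz_i^{\otimes2j}.$$
Viewed as a symmetric $d^j\times d^j$ matrix, it has rank at most $m$. By (2), its trace $\tau_j$ satisfies
$$|\tau_j|\le\sqrt m\,\|\Theta_{2j}\|\le\frac{\sqrt m\,\gamma^j}{\sqrt{(2j)!}}\|G\|_{\mathcal F}. \tag{5}$$

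Also $\langle G,|x|^{2j}\rangle_{\mathcal F}=(2j)!\,\gamma^{-2j}\tau_j$. Lemma 2 with $g=f$ gives $\|G\|_{\mathcal F}^2\le\langle G,U(|x|^2)\rangle_{\mathcal F}$. Together with (5) and the bound on the coefficients of $U$, this yields
$$\|G\|_{\mathcal F}\le\sqrt m\,(CN)^N. \tag{6}$$

The mean of $G$ over the sphere $|x|^2=s$ is $\sum_jb_js^j$, where
$$b_j=\tau_j\,\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)} .$$
Since $(2j-1)!!\le\sqrt{(2j)!}$, inequalities (5) and (6) give $|b_j|\le m(CN)^N(\gamma/d)^j$. By the choice of $\epsilon_0$, this mean is within $1/10$ of $e^{-r^2s}$ on $[0,1]$.

Let $J=\lfloor r/4\rfloor$. We claim that $\sum_{j>J}|b_j|>1/20$. Otherwise $P(s)=\sum_{j\le J}b_js^j$ is within $0.15$ of $e^{-r^2s}$ on $[0,1]$, and so
$$P(0)-P(r^{-2})\ge1-e^{-1}-0.3>0.3 .$$
But Markov's inequality gives $|P'|\le2J^2\cdot1.15<0.15\,r^2$ on $[0,1]$, a contradiction.

For $d\ge2\gamma$, the claim gives $2m(CN)^N(\gamma/d)^{J+1}>1/20$. Using $N\le2r/\sqrt\epsilon$, we conclude that
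$$\log m\ge\frac r4\log\frac d\gamma-N\log(CN)-4\ge r\Big(\frac18\log d-O_{\epsilon,\sigma}(1)\Big).$$
This is at least $r$ for large $d$. □

## D. Proof of Theorem 4

*Part 1.* By Lemma 2, it suffices to bound the interpolant $\theta=\sum_i\mu_ik(x_i,\cdot)$ of $f$ at $m$ distinct points. Regard $\mu$ as a signed measure on these points, and put
$$\mathcal E_t=\sum_{i,j}\mu_i\mu_je^{-t|x_i-x_j|/\sigma}.$$
Then $\mathcal E_1=\|\theta\|_H^2=\int f\,d\mu$. The Fourier transform of $e^{-t|x|/\sigma}$ is $t(t^2+\sigma^2|\omega|^2)^{-(d+1)/2}$ times a positive constant independent of $t$. Hence $\mathcal E_t\le t\,\mathcal E_1$ for $t\ge1$.

We use the representation of this kernel by random partitions (see, e.g., O'Reilly & Tran, 2022). Let hyperplanes arrive according to an isotropic Poisson process. Normalize it so that the hyperplanes separating $x$ from $z$ arrive at rate $|x-z|/\sigma$. At time $t$, two points share a cell with probability $e^{-t|x-z|/\sigma}$. Therefore
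$$\mathcal E_t=\mathbb E\sum_{\text{cells }A}\mu(A)^2 .$$

Let $\Delta_j$ be the largest distance between two inputs sharing a cell at time $2^j$. A union bound gives $\Pr(\Delta_j>s)\le m^2e^{-2^js/\sigma}$. So $(\mathbb E\Delta_j^2)^{1/2}\le C2^{-j}\log(2m)$.

Let $f_j(x_i)$ be the value of $f$ at the input of lowest index in the cell of $x_i$ at time $2^j$. Almost surely, $f_j=f$ on the inputs for large $j$. The difference $f_{j+1}-f_j$ is constant on the cells at time $2^{j+1}$, and it is bounded by $L\Delta_j$.

At most $m$ cells contain inputs. Telescoping and applying the Cauchy–Schwarz inequality twice, we get
$$\mathcal E_1=\int f\,d\mu\le L\sqrt{m\mathcal E_1}+L\sqrt m\sum_{j\ge0}(\mathbb E\Delta_j^2)^{1/2}\,\mathcal E_{2^{j+1}}^{1/2}\le CL\sqrt m\,\log(2m)\sqrt{\mathcal E_1}.$$
This proves part 1.

*Part 2.* We use a leave-one-out argument (Zhang, 2003). Let $\theta$ be the honestly taught hypothesis. Draw $n+1$ inputs, and run $\mathcal A_1$ on all of them. Comparing its objective with that of $\theta$ shows that its squared residuals sum to at most $(n+1)\epsilon^2+\|\theta\|_H^2$.

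The $i$-th leave-one-out residual equals the $i$-th residual divided by $[(\mathbf K+I)^{-1}]_{ii}$. This divisor is at least $1/(\mathbf K_{ii}+1)=1/2$. By exchangeability, the expected squared error after $n$ examples is at most $4\epsilon^2+4\|\theta\|_H^2/(n+1)$. Part 1 completes the proof. □

## E. Proof of Corollary 2

*Polynomial kernel.* A piecewise affine function that is not affine is not a polynomial. Apply Lemma 6(1) to $f-c_0$, with $\chi(t)=t_+$, $M=L$ and $\Omega=1$. This gives a network within $\epsilon/8$ of $f$, with $O(L^2/\epsilon^2)$ neurons whose output weights sum in absolute value to at most $L$. By Jackson's theorem, replacing each neuron by a ridge polynomial of degree at most $p$ costs at most $CL/p\le\epsilon/8$ in total. Apply Theorem 1 with accuracy $\epsilon/4$.

*Gaussian kernel.* We first find a corner. Merge neurons that have the same hyperplane, using $(-t)_+=t_+-t$. On $\mathbb B$, the function $f$ is then an affine function plus a nonempty sum of neurons. These have nonzero weights $c_j'$ and distinct hyperplanes that meet the open ball.

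If one of these hyperplanes misses the origin, choose a point of the open ball that lies on it and on no other. The diameter through this point has a corner there. Otherwise, the derivative along a unit vector $u$ jumps at the origin by $\sum_jc_j'|w_j\cdot u|$. This is not identically zero in $u$, because the hyperplanes are distinct. In either case, $f$ has a $4L$-corner.

We next approximate $f/a$ by a mixture of cosines. On $\mathbb B$, we have $0\le1-a\le1-e^{-\gamma/2}$. Truncate $1/a=\sum_i(1-a)^i$ after $I=\lceil C\log(2L/\epsilon)\rceil$ terms. The error is at most $\epsilon/L$. The result is a polynomial in $a$ whose coefficients have absolute sum at most $(2L/\epsilon)^C$. Each power $a^i$ equals $\mathbb E\cos(\omega\cdot x)$, where $\omega$ has independent $\mathcal N(0,i\gamma)$ coordinates.

The function $t_+$ on $[-2,2]$ extends to a continuous piecewise linear function of period 8, whose $j$-th Fourier coefficient is $O(j^{-2})$. Truncating this series shows that $f$ is within $\epsilon$ of a cosine sum with total weight at most $CL$ and frequencies at most $CL/\epsilon$.

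A product of two cosines is an average of two cosines. So $f/a$ is within $C\epsilon$ of a function covered by Lemma 6(2), with
$$M\le(2L/\epsilon)^C,\qquad\Omega^2\le C(L^2/\epsilon^2+dI).$$
The hypothesis of Theorem 2 thus holds at accuracy $C\epsilon$, with $m,p,B\le(dL/\epsilon)^C$. Starting from a small constant multiple of $\epsilon$ proves the claim.

*Laplacian kernel.* Let $h=d/2$. Let $\Lambda$ be the piecewise linear function with $\Lambda(h-2j)=(-1)^j$ for $j=0,\dots,h$, constant on each side of $[-h,h]$. Put
$$f(x)=\Lambda\big(\sqrt d\,(x_1+\dots+x_h)\big).$$
This function has the form (1) with $L=d^2$. It is bounded by 1 and $d$-Lipschitz on $\mathbb R^d$. On the cube $\{\pm d^{-1/2}\}^d\subset\mathbb B$, it equals the parity $\chi_S(x)=\prod_{i\in S}\sqrt d\,x_i$ for $S=\{1,\dots,h\}$.

We finish with a standard spectral argument (cf. Kothari & Livni, 2019). Let $x,x'$ be independent and uniform on the cube. For $A\subseteq\{1,\dots,d\}$, put
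$$\nu_A=\mathbb E[\chi_A(x)\chi_A(x')k(x,x')]=\big\|\mathbb E[\chi_A(x)k(x,\cdot)]\big\|_H^2 .$$
These numbers are nonnegative, sum to 1, and depend only on $|A|$. Hence $\nu_S\le1/\binom dh$. If $\|\theta-f\|_\infty\le1/2$, then $1/2\le\mathbb E[\theta(x)\chi_S(x)]\le\|\theta\|_H\sqrt{\nu_S}$. Therefore
$$\|\theta\|_H^2\ge\frac14\binom d{d/2}\ge\frac{2^d}{4(d+1)}. \tag{7}$$
By Theorem 4, $m$ honest examples give $\|\theta\|_H^2\le Cd^2m\log^2(2m)$. Either $m\ge2^d$ or $\log(2m)\le2d$, and in both cases $m\ge2^d/(Cd^5)$. □
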